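# The Price of a Ticket: Compute Barriers to Sparse Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Luo and Sellke (2024) proposed that lottery tickets cannot be found quickly because a good mask holds information that only expensive training supplies. That cheap algorithms fail to acquire such information was left as a hypothesis. We prove it in a teacher–student model.

Plant a random ticket with $K$ non-zero weights in a layer with $p$ weights, and charge a learner for the size of its state each time it processes an example. A learner that spends much less than $Kp$ learns almost nothing: after $o(K)$ edits, the ticket is independent of its output. The update rule is arbitrary, so the bound covers pruning at initialization, gradual pruning and dynamic sparse training, online or over repeated passes. Up to a logarithm, it holds for every hidden layer of a smooth deep network of width $d$ when the ticket has density at least $d^{-1/2}$. For worst-case two-layer ReLU networks it holds down to density $\operatorname{polylog}(d)/d$.

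In a gated layer the bound is attained by iterative magnitude pruning, which finds the ticket with $O(Kp)$ weight updates. Training the ticket once it is known takes only $O(K^2)$.

## 1 Introduction

A trained network often contains a small subnetwork that could have been trained alone to the same accuracy (Frankle & Carbin, 2019). The standard way to find such a lottery ticket is iterative magnitude pruning (IMP), which begins by training the dense network. There are three main approaches to avoiding this expense:

1. *Prune before training*, using scores computed at initialization (Lee et al., 2019; Wang et al., 2020; Tanaka et al., 2020).
2. *Prune gradually*, so that only the first part of training is dense (Zhu & Gupta, 2018).
3. *Stay sparse throughout*, and move connections as training proceeds (Mocanu et al., 2018; Evci et al., 2020).

All three aim for a cost governed by the size of the ticket rather than the size of the network around it.

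Kumar, Luo and Sellke (2024) asked for a theory of why tickets exist and yet cannot be found this cheaply. They extended the Law of Robustness of Bubeck and Sellke (2021) to an effective parameter count that includes the mutual information between mask and data. They then posited that cheap pruning methods produce little such information.

Their theorem leaves three things open. It does not involve the cost of producing a mask. A mask with $K$ ones has entropy at most $K\log(ep/K)$, so the information term changes the parameter count by at most a logarithmic factor. Finally, it concerns networks that fit label noise, and its authors list online training as an open problem.

We address all three by bounding the information about the ticket that a given training budget can buy.

## 2 Related Work

**Pruning before and during training.** Frankle et al. (2021) document the gap between pruning at initialization and pruning after training. Gadhikar et al. (2023) study what random masks can express, and Pham et al. (2026) describe the large-width limits of particular scoring rules. Our lower bound does not depend on the rule used.

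**Learning with bounded memory.** Steinhardt and Duchi (2015), Braverman et al. (2016) and Acharya et al. (2022) prove memory or communication tradeoffs for sparse regression and sparse mean estimation. There, one example is as large as the dense model. A neural layer has $d^2$ weights and only $d$ inputs, so even a sparse learner has room for many whole examples.

Bounds in this larger-memory regime began with parity learning (Raz, 2016). Dagan and Shamir (2018) treat one correlated pair among $d^2$, for Gaussian correlations of size $\tilde O(d^{-3})$. At unit noise, our signal per weight is at least $1/d$. Dudeja and Hsu (2024), Garg et al. (2026) and Pensia et al. (2026) treat hidden directions and other planted structures.

The closest results are those of Brown, Bun and Smith (2022), extended to several passes by Li, Wang and Zhang (2025). They show that learning $d$-sparse classifiers over quadratic features can require memory times samples of order $\tilde\Omega(d^3)$. This is $Kp$ with $K=d$, and they already interpret it as a need for overparameterization. Their inputs come from a mixture designed around the hidden target. Our inputs are Gaussian and independent of the target, and our bound holds for a typical ticket inside a given nonlinear architecture. It also allows the model size to change during training.

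**Techniques.** Like Braverman et al. and Dagan and Shamir, we split the data into blocks and use the cut-and-paste inequality of Jayram (2009). Controlling short messages through concentration is related to Barnes et al. (2020), and our coupling is that of Marton (1986). The main new ingredient is Lemma 5.2, which uses isoperimetry to control the likelihood ratios of all $p$ candidate weights at once. Our upper bound follows the successive elimination principle used by Acharya et al. (2022). Elesedy et al. (2020) analyze IMP in linear models.

## 3 Contributions

- We prove that finding a planted ticket costs $\Omega(Kp)$ under general smoothness conditions on the rest of the network (Theorem 5.4). Below this cost we bound the overlap of the mask with the ticket, its information about the ticket, and the test accuracy (Corollary 5.5).
- We extend the bound to every hidden layer of a smooth deep network (Theorem 5.6) and to worst-case sparse ReLU networks (Corollary 5.7).
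- We show that IMP attains the bound in a gated layer, up to the number of bits used to store a weight (Theorem 6.1).

## 4 Informally Stated Results & Implications

The *state* of a learner is everything it carries from one step to the next: weights, mask, optimizer variables and stored examples. Its *cost* is the size of the state summed over all examples processed. For ordinary dense or sparse training, this is the operation count up to the word size.

**Theorem 4.1 (Informal).** *Plant a random ticket with $K$ weights, of density at least $d^{-1/2}$, in one $d\times d$ layer of a smooth network with Gaussian inputs and unit label noise. Let $p=d^2$. Suppose a learner keeps at least $K$ bits of state and has cost $o(Kp)$. Then the ticket is within $o(K)$ edits of a random ticket that is independent of the learner's output.*

The learner may know every other layer. Within a step it may compute anything, including dense gradients and Hessians. It pays only for what it keeps.

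**Theorem 4.2 (Informal).** *In a gated layer, IMP finds a winning ticket using $O(Kp)$ weight updates and $\tilde O(K)$ examples. The ticket then trains from its initialization in $O(K^2)$ updates.*

In this layer, finding the ticket costs about $p/K$ times as much as training it. This is the same factor that pruning was supposed to save.

### 4.1 Interpretation of $n_{\rm eff}$

The formal bound is stated through an *effective sample size*, whose main term is
$$n_{\rm eff}\approx \mathrm{cost}/p .$$
Learning requires $n_{\rm eff}\gtrsim K$. Up to logarithms, this has the following consequences.

- **Pruning at initialization.** Computing dense scores on $n_0$ examples contributes $n_0$ to $n_{\rm eff}$. To suffice, the scoring pass must be as long as the shortest successful dense training run.
- **Dynamic sparse training.** An example processed at density $\gamma$ counts as a fraction $\gamma$ of an example. What is saved per step is lost in the number of steps.
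- **Limited data.** A learner that succeeds with $\tilde O(K)$ examples and polylogarithmically many epochs must keep an average state of size $\tilde\Omega(p)$. A large model is necessary even though the final network is small.

## 5 Theoretical Results

### 5.1 Preliminaries

*Distances.* Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le H$ and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL},\chi^2)$. Moreover, $H^2$ is jointly convex, is subadditive over products, and decreases under post-processing.

*Isoperimetry.* A random vector $Y$ is $L$-subgaussian if $\mathbb E\exp(\langle e,Y\rangle^2/L^2)\le2$ for every unit vector $e$. Let $X,X'$ be independent standard Gaussian vectors. We use three standard facts.

- A centered $L$-Lipschitz image of $X$ is $O(L)$-subgaussian.
- (Poincaré) For scalar locally Lipschitz $F$, $\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2$.
- (Maurey–Pisier; Pisier, 1986) For bounded, locally Lipschitz, vector-valued $F$ and convex $\Psi\ge0$,
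$$\mathbb E\Psi\big(F(X)-\mathbb EF(X)\big)\le\mathbb E\Psi\big(\tfrac\pi2\nabla F(X)X'\big).$$

For matrices, $\|\cdot\|$ is the operator norm. The last fact shows that a short message explains little of a Lipschitz vector, however many coordinates that vector has.

**Lemma 5.1.** *Let $F$ be bounded and locally Lipschitz. Let $M=M(X)$ take at most $2^S$ values, where $S\ge1$. Then, for an absolute constant $C$,*
$$\mathbb E\big\|\mathbb E[F\mid M]-\mathbb EF\big\|^2\le CS\,\mathbb E\|\nabla F(X)\|^2 .$$

### 5.2 Notation

**The network.** The input is $x=(u,v)$. Here $v$ is standard Gaussian in any dimension, and $u$ is an optional independent variable with any distribution. We single out one layer $W\in\mathbb R^{d\times d}$ and write
$$f_W(x)=G\big(u,Wh(x)\big),\qquad \delta_W(x)=\sqrt d\,\nabla G\big(u,Wh(x)\big).$$
The map $h$ is the part of the network below the layer, and $G$ is the part above it. The gradient is taken in the second argument, so $\delta_W$ is the backpropagated signal. For constants $L\ge1$, $0\le\kappa\le L$ and $\tau\in\{0,1\}$, we assume $f_0\in L^2$ and the following.

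- **A1.** $h(u,\cdot)$ is $L$-Lipschitz and $\mathbb E[h\mid u]=0$.
- **A2.** $\nabla G(u,\cdot)$ is $(\kappa/\sqrt d)$-Lipschitz.
- **A3.** Whenever $\|W\|\le4$, the vector $\delta_W-\mathbb E\delta_W$ is $L$-subgaussian and $\|\mathbb E\delta_W\|\le\tau L\sqrt d$.

If $u$ is absent, $\tau=1$ and $\|\nabla G(0)\|\le L$, then A3 follows from A1 and A2 after enlarging $L$.

**The ticket.** Let $p=d^2$, $K=kd$ and $q=K/p$. The entries of $\theta\in\{0,\pm1\}^{d\times d}$ are independent, and take each of the values $\pm1$ with probability $q/2$. The planted layer is $W=\theta/\sqrt k$. Labels are
$$y=f^*(x)+\sigma z,\qquad f^*=f_W+\sigma\tau\langle\xi,h\rangle,\qquad z\sim N(0,1).$$
The vector $\xi\sim N(0,I_d/d)$ is drawn once. When $\tau=1$, it adds a skip connection with $d$ weights, of the same scale as the noise. We assume
$$\log^6d\le k\le d/2,\qquad \sigma^2k\ge\log^6d,\qquad\sigma\le d.\tag{1}$$
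Constants $C,c>0$ depend only on $L$, and $d$ is sufficiently large in terms of $L$. Norms of functions are taken in $L^2$ of the input distribution.

**The learner.** A sample of $n$ independent examples is split into minibatches $Z_1,\dots,Z_R$ of size $b$. A learner has an independent random seed $\omega$ and computes
$$M_t=\mathcal A_t(M_{t-1},Z_{i_t},\omega)\in\{0,1\}^{s_t},\qquad t=1,\dots,T,$$
where the maps $\mathcal A_t$ are arbitrary and $M_0$ is empty. The order $(i_t)$ and the sizes $s_t\ge d$ are fixed in advance, and every minibatch is read. The output is $O=(M_T,\omega)$, and
$$\mathrm{cost}=b\sum_{t=1}^Ts_t .$$
The seed is free, so storing a dense random initialization costs nothing.

The learner is *admissible* if $b\le\sigma^2K/\log^4d$ and one of the following holds:

- The order is cyclic, $1,\dots,R,1,\dots$. This includes online training.
- The order is arbitrary and $b\ge d\log d$.

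### 5.3 Linearized Setting

Fix a teacher $(\theta,\xi)$ with $\|W\|\le4$, and fix a sign. For $a=(j,i)\in[d]^2$, put
$$g=\pm(\delta_W-\mathbb E\delta_W),\qquad\phi_a=g_jh_i,\qquad\rho=\frac1{\sigma\sqrt K}.$$
Describe an example by $x$ and its residual $z=(y-f^*(x))/\sigma$. Under the true law $P$, we have $z\mid x\sim N(0,1)$. Let $P_a$ be the law under which $z\mid x\sim N(\rho\phi_a(x),1)$. Up to a change in $\xi$, this is the first-order effect of adding weight $a$ to the ticket. A superscript denotes the law of a statistic.

**Lemma 5.2.** *Let $d\log d\le B\le\sigma^2K/\log^4d$. Let $M$ be a function of at most $B$ independent examples that takes at most $2^S$ values, where $S\ge d$. Then*
$$\sum_aH^2(P^M,P_a^M)\le C\rho^2B\min(S,p).$$

A block of $B$ examples contains evidence of size $\rho^2B$ about each candidate weight. The lemma says that $S$ bits retain about as much evidence as one would get by tracking $S$ candidates and ignoring the rest. The same holds for a whole training run.

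**Lemma 5.3.** *Every admissible learner satisfies*
$$\frac1p\sum_aH^2(P^O,P_a^O)\le C\rho^2\Big(\frac{\mathrm{cost}}p+d\log d\Big).$$

### 5.4 Main Result

Define
$$n_{\rm eff}=\frac{\mathrm{cost}}p+\frac{\kappa^2n}k+d\log d,\qquad\eta=\frac{n_{\rm eff}}{\sigma^2K}.$$

**Theorem 5.4.** *Assume A1–A3 and (1). For every admissible learner there is a random ticket $\theta'$, distributed as $\theta$ and independent of the output $O$, such that*
$$\mathbb E\|\theta-\theta'\|_0\le CK\sqrt\eta .$$

Suppose that $\kappa=0$, or that $k\ge\kappa\sqrt d$ and all $s_t\ge K$. In the second case $n\le\mathrm{cost}/K$, so $\kappa^2n/k\le\mathrm{cost}/p$. In either case,
$$\eta\le\frac{2\,\mathrm{cost}}{\sigma^2Kp}+\frac1{\log^5d},\tag{2}$$
which gives Theorem 4.1.

For the next statement, let $f^\perp$ be the component of $f$ orthogonal to all functions of $u$ (including constants) and all linear functions of $h$. Let
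$$V=\mathbb E\|f_W^\perp-\mathbb Ef_W^\perp\|^2 .$$
This is the error made on that component by the best predictor that sees no data.

**Corollary 5.5.** *Under the same assumptions:*

*(a) Every mask $\mathbf m(O)$ with at most $\gamma p$ ones keeps, in expectation, at most $(\gamma+C\sqrt\eta)K$ weights of the ticket. A random mask of that size keeps $\gamma K$.*

*(b) If $\eta\le1$, then $I(\theta;O)\le C\sqrt\eta\,\log(e/\eta)\operatorname{Ent}(\theta)$, where $\operatorname{Ent}$ is Shannon entropy.*

*(c) Every predictor $\hat f(O)$, of any architecture, satisfies $\mathbb E\|\hat f-f^*\|^2\ge V-C\sqrt\eta$.*

**Two-layer networks.** Take $h(v)=v$, $\tau=1$ and $G(r)=d^{-1/2}\sum_j\alpha_j\varphi(r_j)$, with $\alpha_j=\pm1$. The assumptions hold whenever $\varphi'$ and $\varphi''$ are bounded, as for GELU, softplus and tanh. If $\varphi$ is not affine, then $V$ tends to a positive constant (Appendix B.2). In the regime of (2), reaching error $V/2$ therefore costs $\Omega(\sigma^2Kp)$.

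**Deep networks.** The lower part $h$ can already be any centered Lipschitz network. The upper part can also be deep, at a logarithmic loss.

**Theorem 5.6.** *Let $u$ be absent, let $\tau=1$, and let $h$ satisfy A1. Let*
$$G(r)=d^{-1/2}\big\langle\alpha,\varphi(A_D\varphi(\cdots A_1\varphi(r)))\big\rangle,$$
*where the $A_\ell$ are $L$-Lipschitz affine maps of $\mathbb R^d$ and $|\varphi'|,|\varphi''|\le L$. Let $\alpha\in\{\pm1\}^d$ be uniform, independent of everything else, and known to the learner. Suppose (1) and admissibility hold with $\sigma/\sqrt{\log d}$ in place of $\sigma$. Define $\eta$ with $\kappa=1$, and put $\eta'=\eta\log d$.*

*Then Theorem 5.4 and Corollary 5.5(a,b) hold on average over $\alpha$, with $\eta'$ in place of $\eta$. Part (c) holds on average over $\alpha$ with error term $C\sqrt{\eta'}\log d$. Constants depend on $L$ and $D$.*

**Gated layers and ReLU networks.** For $u,v\sim N(0,I_d)$, the *gated layer* is
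$$f_W(u,v)=d^{-1/2}\sum_j\operatorname{sign}(u_j)\,(Wv)_j .\tag{3}$$
It is the linearization of a two-layer ReLU network. It satisfies A1–A3 with $\kappa=\tau=0$ and has $V=1$, so (2) applies at every density allowed by (1).

**Corollary 5.7.** *Assume (1), and let $d$ be large. There is an absolute constant $c>0$ with the following property. For every admissible learner with $\mathrm{cost}\le c\sigma^2Kp$, there is a two-layer ReLU network $f$ on $\mathbb R^{2d}$ with $4d$ hidden units, at most $5K$ non-zero weights and $\|f\|\le2$, such that on Gaussian inputs with labels $f(x)+\sigma z$,*
$$\mathbb E\|\hat f-f\|^2\ge\tfrac12 .$$

### 5.5 Discussion

**Which information.** Kumar, Luo and Sellke measure information between the mask and the data. As they observe, this can be inflated by writing data into the mask, so no small budget forces it to be small. Corollary 5.5(b) measures information about the ticket, which is the part that is expensive.

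**Large minibatches.** The cap on $b$ is necessary up to logarithms. Computation within a step is free, so a learner given $\tilde O(\sigma^2K)$ examples at once could run all of Theorem 6.1 in one step.

**Limitations.** Our cost tracks arithmetic only for algorithms that use their state on every example, as forward and backward passes do. We do not cover data-dependent size schedules, or reshuffling individual examples between minibatches across epochs.

For a typical nonlinear teacher of density below $d^{-1/2}$, and $s_t\ge K$, we obtain only $\Omega(\sigma^2K^2k)$. For ReLU networks our bound is worst-case. The matching upper bound is proved only for the gated layer, which is linear in $W$.

Finally, the benchmark $Kp$ is the cost of a dense run on about $K$ examples. Dense training that uses many more steps than this may still be accelerated by pruning.

## 6 Iterative Magnitude Pruning Attains the Bound

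Write the gated layer (3) as $\langle w^*,\phi\rangle$, where $w^*=\theta/\sqrt K$ and $\phi_{(j,i)}=\operatorname{sign}(u_j)v_i$. Start with all $p$ weights live and initialized at zero. In round $\ell=1,2,\dots$, as long as more than $8K$ weights are live:

1. Train the live weights by online SGD on $n_\ell=\lceil C_1\sigma^2K\ell^2/\varepsilon\rceil$ fresh examples.
2. Keep the half of largest magnitude, rounding up.
3. Rewind them to initialization.

Then train the remaining subnetwork by SGD. Appendix D gives the step sizes and the finite-precision implementation.

**Theorem 6.1.** *Assume (1), $\sigma\ge1$ and $1/d\le\varepsilon\le1$, and let $C_1$ be a large absolute constant. For every $\theta\in\{0,\pm1\}^p$ with $\|\theta\|_0\le2K$, the procedure returns a network with at most $8K$ weights and $\mathbb E\|\hat f-f_W\|^2\le\varepsilon$. Moreover:*

- *The pruning rounds use $O(\sigma^2Kp/\varepsilon)$ weight updates and $O(\sigma^2K\varepsilon^{-1}\log^3d)$ examples.*
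- *Training the ticket uses $O(\sigma^2K^2\varepsilon^{-1}\log(8/\varepsilon))$ weight updates.*
- *The procedure is an admissible learner with $O(\log d)$ bits per live weight.*

**Takeaways.** For fixed $\varepsilon<1$, the least cost of learning the gated layer to error $\varepsilon$ lies between $\Omega(\sigma^2Kp)$ and $O(\sigma^2Kp\log d)$. No admissible scoring rule or rewiring scheme improves on IMP by more than the word size. A constant fraction of IMP's work is spent in its first, fully dense round, and the lower bound shows that an expense of this order is unavoidable.

## Impact Statement

This work is theoretical. It suggests that sparse training methods should be compared at equal total compute, and that large savings require structure in the mask beyond sparsity alone.

## A Proof of Theorem 5.4

### A.1 Proof of Lemma 5.1

For each value $m$ of $M$, choose a unit vector $e_m$ parallel to $\mathbb E[F\mid M=m]-\mathbb EF$. By Jensen's inequality and then Maurey–Pisier,
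$$\mathbb E\big\|\mathbb E[F\mid M]-\mathbb EF\big\|^2\le\mathbb E\max_m\langle e_m,F-\mathbb EF\rangle^2\le\frac{\pi^2}4\,\mathbb E\max_m\langle e_m,\nabla F(X)X'\rangle^2 .$$
Given $X$, the last maximum is over at most $2^S$ squared centered Gaussians, each of variance at most $\|\nabla F(X)\|^2$. Its conditional mean is at most $4\log(\sqrt2\cdot2^S)\|\nabla F(X)\|^2$. ∎

### A.2 Proof of Lemma 5.2

We may assume there are exactly $B$ examples, since $M$ can ignore some. By A1–A3, the vectors $g$ and $h$ are $C$-subgaussian and $C$-Lipschitz in $v$. The product rule gives, almost everywhere and for every matrix $A$,
$$\|\nabla_v(g^\top Ah)\|^2\le C\big(\|Ah\|^2+\|A^\top g\|^2\big).\tag{4}$$
From (1) we have $B\le d^4$, $\rho^2\ge d^{-4}$ and $\rho^2p\le d$.

On the whole block, $\mathrm{KL}(P\|P_a)=B\rho^2\mathbb E\phi_a^2/2\le CB\rho^2$. This proves the bound $C\rho^2Bp$. It remains to prove the bound $C\rho^2BS$.

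Expectations below are under $P$. Define the log-likelihood ratio, the truncated ratio and the truncation error by
$$\Lambda_a=\sum_{t\le B}\Big(\rho z_t\phi_a(x_t)-\tfrac12\rho^2\phi_a(x_t)^2\Big),\qquad F_a=e^{\min(\Lambda_a,1)},\qquad r_a=\mathbb E\big(e^{\Lambda_a}-F_a\big).$$
Let $Y=(u_t,z_t)_{t\le B}$, $U_a=\mathbb E[F_a\mid M,Y]$ and $\bar U_a=\mathbb E[F_a\mid Y]$.

Revealing $Y$ can only increase the Hellinger distance. Using $|\sqrt{s+s'}-\sqrt s|\le\sqrt{s'}$ and $|\sqrt s-1|\le|s-1|$, we get
$$H(P^M,P_a^M)\le\Big\|\sqrt{\mathbb E[e^{\Lambda_a}\mid M,Y]}-1\Big\|_2\le\sqrt{r_a}+\|U_a-\bar U_a\|_2+\|\bar U_a-1\|_2 .$$
Since $\bar U_a\le e$, we also have
$$\|\bar U_a-1\|_2\le3\big\|\sqrt{\bar U_a}-1\big\|_2\le3\sqrt{r_a}+3H(P^Y,P_a^Y).$$
Therefore
$$H^2(P^M,P_a^M)\le C\Big(r_a+H^2(P^Y,P_a^Y)+\mathbb E(U_a-\bar U_a)^2\Big).\tag{5}$$
We sum each term over $a$.

**Step 1: truncation.** We have $r_a\le P_a(\Lambda_a>1)$. Under $P_a$ and given the inputs, $\Lambda_a\sim N(\lambda/2,\lambda)$, where $\lambda=\rho^2\sum_t\phi_a(x_t)^2$.

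With probability at least $1-d^{-11}$, all $|\phi_a(x_t)|$ are at most $C\log d$. On that event $\lambda\le C/\log^2d$, because $B\rho^2\le\log^{-4}d$. The conditional probability that $\Lambda_a>1$ is then at most $e^{-1/(8\lambda)}\le d^{-11}$. Hence
$$\sum_ar_a\le d^{-8}\le\rho^2Bd.$$

**Step 2: the residuals alone.** Let $\Delta$ be a real random variable and $z$ an independent standard Gaussian. We claim that
$$H^2\big(\mathrm{Law}(z),\mathrm{Law}(\Delta+z)\big)\le C\big((\mathbb E\Delta)^2+\mathbb E\Delta^4\big).\tag{6}$$
Replacing $\Delta$ by $\tilde\Delta=\Delta\mathbf 1_{|\Delta|\le1}$ changes the second law by at most $\mathbb E\Delta^4$ in total variation. If $\tilde\Delta'$ is an independent copy of $\tilde\Delta$, the $\chi^2$ divergence of $\tilde\Delta+z$ from $z$ equals
$$\mathbb Ee^{\tilde\Delta\tilde\Delta'}-1\le(\mathbb E\tilde\Delta)^2+(\mathbb E\tilde\Delta^2)^2.$$
Finally, $|\mathbb E\tilde\Delta|\le|\mathbb E\Delta|+\mathbb E\Delta^2$. This proves (6).

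Apply (6) to $\Delta=\rho\phi_a$, conditionally on $u$. By A1, the matrix $\mathbb E[gh^\top\mid u]$ is a conditional cross-covariance. By Poincaré, its operator norm is at most $C$, so its squared Frobenius norm is at most $Cd$. Subadditivity over the $B$ examples gives
$$\sum_aH^2(P^Y,P_a^Y)\le CB(\rho^2d+\rho^4p)\le C\rho^2Bd .$$

**Step 3: the message.** Given $Y$, the vector $(v_1,\dots,v_B)$ is standard Gaussian. The function $e^{\min(\cdot,1)}$ is $e$-Lipschitz. Lemma 5.1 therefore gives
$$\sum_a\mathbb E(U_a-\bar U_a)^2\le CS\,\mathbb E\|\nabla\Lambda\|^2,$$
where $\nabla\Lambda$ is the Jacobian of $(\Lambda_a)_a$ in $(v_1,\dots,v_B)$.

We have $\nabla_{v_t}\Lambda_a=\rho\big(z_t-\rho\phi_a(x_t)\big)\nabla_v\phi_a(x_t)$. Test this against a matrix $A$ with $\|A\|_F=1$. Apply (4) to $A$ and to the entrywise product $A\odot\phi(x_t)$. This yields
$$\|\nabla\Lambda\|^2\le C\rho^2\Big(\Big\|\sum_tz_t^2h_th_t^\top\Big\|+\Big\|\sum_tz_t^2g_tg_t^\top\Big\|\Big)+C\rho^4\sum_t\|\phi(x_t)\|_\infty^2\big(\|h_t\|^2+\|g_t\|^2\big),$$
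where $h_t=h(x_t)$ and $g_t=g(x_t)$. By subgaussianity and Cauchy–Schwarz, the last term has mean at most $C\rho^4Bd\log^2d\le C\rho^2d$.

For the first terms, condition on the $z_t$ and put $\zeta=\max_tz_t^2$. For a unit vector $e$, subgaussianity and Jensen's inequality give
$$\mathbb E\exp\Big(\sum_t\frac{z_t^2\langle e,h_t\rangle^2}{C\zeta}\Big)\le\exp\Big(\sum_t\frac{z_t^2}\zeta\Big).$$
Maximizing over a $1/4$-net of the sphere of size $9^d$, we obtain
$$\mathbb E\Big\|\sum_tz_t^2h_th_t^\top\Big\|\le C(B+d\,\mathbb E\zeta)\le C(B+d\log B)\le CB.$$
The same holds for $g$. Thus $\mathbb E\|\nabla\Lambda\|^2\le C\rho^2B$.

Substituting the three steps into (5), and using $S\ge d$, proves the lemma. ∎

### A.3 Proof of Lemma 5.3

Consider a deterministic protocol in which players with independent inputs write messages in a fixed order. Each message depends on the writer's input and on earlier messages. Let $\Pi_A$ be the law of the transcript when the players in $A$ draw their inputs from alternative laws and the others from base laws.

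**Lemma A.1 (Jayram, 2009).** $H^2(\Pi_\emptyset,\Pi_{\rm all})\le4\sum_iH^2(\Pi_\emptyset,\Pi_{\{i\}})$.

*Proof.* The inputs that produce a given transcript form a product set. Hence $\Pi_A\Pi_{A'}=\Pi_\emptyset\Pi_{A\cup A'}$ pointwise for disjoint $A,A'$. With $D(A)=H^2(\Pi_\emptyset,\Pi_A)$, it follows that $D(A\cup A')=H^2(\Pi_A,\Pi_{A'})$.

Since $H$ is a Euclidean distance, disjoint sets $A_1,\dots,A_{2m}$ satisfy
$$\sum_{i<j}D(A_i\cup A_j)\le2m\sum_iD(A_i).$$
A uniformly random pairing contains each pair with probability $1/(2m-1)$. So the sets can be merged in pairs while multiplying $\sum_iD(A_i)$ by at most $2m/(2m-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

Now fix $\omega$. We represent the learner as a protocol in which each player holds at most $B$ examples and player $i$ writes $S_i\ge d$ bits in total.

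*Case $b\ge d\log d$.* The players are the minibatches, $B=b$, and every state is written. Then $B\sum_iS_i=\mathrm{cost}$.

*Case $b<d\log d$.* The order is cyclic. Put $m=\lceil d\log d/b\rceil$ and $B=mb\le2d\log d$. Choose a residue $o$ modulo $m$ such that
$$\sum_{t:\,i_t\equiv o}s_t\le\frac1m\sum_ts_t.$$
Cut the list $Z_1,\dots,Z_R$ after every index congruent to $o$, and give each piece to one player. Write $M_t$ whenever $i_t\equiv o$, $i_t=R$ or $t=T$. Each written state is a function of the previous written state and one player's data. At most two players write at steps with $i_t\not\equiv o$.

In both cases $B$ lies in the range of Lemma 5.2, and
$$B\sum_i\min(S_i,p)\le\mathrm{cost}+4pd\log d .$$

Once the other players' data are fixed, the transcript is a function of player $i$'s data with at most $2^{S_i}$ values. This function does not depend on $a$. Lemma A.1, joint convexity and Lemma 5.2 therefore give
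$$\sum_aH^2(P^{M_T},P_a^{M_T})\le C\rho^2B\sum_i\min(S_i,p).$$
Averaging over $\omega$ and dividing by $p$ proves the lemma. ∎

### A.4 Adding One Weight

Let $\mathsf P_\theta$ be the law of $O$ given $\theta$, with $\xi$ averaged out. This is defined for any real matrix $\theta$. Let $E_a$ be the matrix with a single one at position $a$.

**Lemma A.2.** *If $\|W\|\le4$, then for either sign,*
$$\frac1p\sum_a\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta\pm E_a})\le C\sqrt\eta.$$

*Proof.* Let $a=(j,i)$ and $\bar\delta=\mathbb E\delta_W$. Put $\xi^a=\xi\mp\rho\bar\delta_je_i$, where $e_i$ is the $i$-th basis vector. If $\tau=0$, then $\bar\delta=0$ and $\xi^a=\xi$. We pass from $\mathsf P_{\theta\pm E_a}$ to $\mathsf P_\theta$ in three steps.

First, replace $\xi$ by $\xi^a$. Their laws are at total variation distance at most $\rho\sqrt d\,|\bar\delta_j|$. By A3, the average of this over $a$ is at most $L\rho\sqrt d\le L\sqrt\eta$.

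Second, fix $\xi$. By A2 and Taylor's theorem, the regression function of the teacher $(\theta\pm E_a,\xi^a)$ is
$$f^*+\sigma\rho\phi_a+R_a,\qquad|R_a|\le\frac{\kappa h_i^2}{2k\sqrt d}.$$
Dropping $R_a$ gives the law $P_a$. On all $n$ examples, the KL divergence of this change is
$$\frac{n\,\mathbb ER_a^2}{2\sigma^2}\le\frac{C\kappa^2n}{\sigma^2Kk}\le C\eta.$$

Third, replace $P_a$ by $P$. By Lemma 5.3 and Cauchy–Schwarz, this changes the law of $O$ by at most $C\sqrt\eta$ on average over $a$, for every $\xi$.

The triangle inequality and convexity of total variation finish the proof. ∎

### A.5 The Coupling

We use Corollary 3.12 of Bandeira and van Handel (2016). It implies the following for a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. If the entries are bounded by $s$ and the variances in each row sum to at most $1$, then the norm exceeds $4$ with probability at most $Ne^{-c/s^2}$. Applied to the symmetric dilation of $W$, this gives
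$$\mathbb P(\|W\|>4)\le2de^{-ck}.\tag{7}$$
By (1), this is smaller than any fixed power of $1/d$. Note also that $\eta\ge d^{-3}$.

Let $\mu$ be the law of one entry of $\theta$, and let $\theta_{-a}$ denote the entries other than $a$. Define
$$T_a=\mathrm{TV}\big(\mathrm{Law}(O,\theta_{-a},\theta_a),\ \mathrm{Law}(O,\theta_{-a})\otimes\mu\big).$$
Given $\theta$, compare both laws of $O$ with the law obtained by setting $\theta_a=0$. The triangle inequality gives
$$T_a\le q\sum_\pm\mathbb E\big[\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta\pm E_a})\,\big|\,\theta_a=0\big]\le2q\sum_\pm\mathbb E\,\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta\pm E_a}),$$
where the last step uses $q\le1/2$. By Lemma A.2 and (7),
$$\sum_aT_a\le CK\sqrt\eta .\tag{8}$$

Order the entries. Using fresh randomness for each $a$, draw $\theta'_a$ from $\theta_a$ according to a maximal coupling of $\mathrm{Law}(\theta_a\mid O,\theta_{<a})$ with $\mu$.

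Given $(O,\theta_{<a},\theta'_{<a})$, the entry $\theta'_a$ has law $\mu$. Hence $\theta'\sim\mu^{\otimes p}$ is independent of $O$. Moreover,
$$\mathbb P(\theta'_a\ne\theta_a)=\mathrm{TV}\big(\mathrm{Law}(O,\theta_{<a},\theta_a),\ \mathrm{Law}(O,\theta_{<a})\otimes\mu\big)\le T_a .$$
Summing over $a$ and using (8) proves Theorem 5.4. ∎

## B Consequences

### B.1 Proof of Corollary 5.5

(a) The mask is independent of $\theta'$, so it keeps at most $\gamma K$ weights of $\theta'$ in expectation. Passing to $\theta$ adds at most $\|\theta-\theta'\|_0$.

(b) Let $\pi_a=\mathbb P(\theta_a\ne\theta'_a)$ and $N=\sum_a\pi_a$. Since $\theta'$ is independent of $O$,
$$I(\theta;O)\le I(\theta;O\mid\theta')\le\sum_a\operatorname{Ent}(\theta_a\mid\theta'_a)\le\sum_a\pi_a\log\frac{2e}{\pi_a}\le N\log\frac{2ep}N .$$
The last two steps use Fano's inequality and concavity. The right side increases on $[0,2p]$. Now use $N\le CK\sqrt\eta$ and $\operatorname{Ent}(\theta)\ge K\log(1/q)\ge K\log2$. If $C\sqrt\eta>1$, the claim is trivial.

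(c) Let $W'=\theta'/\sqrt k$ and $A=W-W'$. Suppose first that $\|W\|,\|W'\|\le4$. Along the segment $W_s=W'+sA$, the derivative of $f_{W_s}$ is $d^{-1/2}\delta_{W_s}^\top Ah$.

Put $g=\delta_{W_s}-\mathbb E\delta_{W_s}$. The projection removes the contribution of $\mathbb E\delta_{W_s}$, which is linear in $h$. By Poincaré and (4),
$$\|(\delta_{W_s}^\top Ah)^\perp\|^2\le\mathbb E\operatorname{Var}(g^\top Ah\mid u)\le C\|A\|_F^2\le C\|\theta-\theta'\|_0/k .$$
We integrate this over $s\in[0,1]$. For the remaining tickets, A1–A3 bound $\|f_W-f_0\|$ by a polynomial in $d$, and (7) applies. Thus every coupling of two random tickets satisfies
$$\mathbb E\|f_W^\perp-f_{W'}^\perp\|^2\le\frac CK\,\mathbb E\|\theta-\theta'\|_0+d^{-10}.\tag{9}$$

We have $\|\hat f-f^*\|\ge\|\hat f^\perp-f_W^\perp\|$. The smallest possible mean square of the right side is
$$V-\mathbb E\big\|\mathbb E[f_W^\perp\mid O]-\mathbb Ef_W^\perp\big\|^2=V-\mathbb E\big\|\mathbb E[f_W^\perp-f_{W'}^\perp\mid O]\big\|^2,$$
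where the equality uses the independence of $W'$ and $O$. Jensen's inequality, (9) and Theorem 5.4 finish the proof. ∎

### B.2 The Value of $V$ for Two-Layer Networks

Let $\Gamma(w,w')$ be the inner product of $\varphi(\langle w,\cdot\rangle)^\perp$ and $\varphi(\langle w',\cdot\rangle)^\perp$. It is a continuous function of the Gram matrix of $(w,w')$. It vanishes when $w\perp w'$, and by Poincaré its absolute value is at most $C\|w\|\|w'\|$.

The rows of $W$ are independent, so $V=\mathbb E\Gamma(w,w)-\mathbb E\Gamma(w,w')$ for two distinct rows $w,w'$. Their Gram matrix tends to the identity in $L^2$. Hence $V$ tends to the squared distance of $\varphi$ from the affine functions in $L^2(N(0,1))$.

### B.3 Proof of Corollary 5.7

Project $\hat f$ onto the ball of radius $2$ in $L^2$. This does not increase its error on any target in that ball.

For the gated layer, (2) and Corollary 5.5(c) give average error at least $0.9$ when $c$ is small. Here $\|f_W\|^2=\|\theta\|_0/K\le d$, and $\mathbb P(\|\theta\|_0>2K)\le e^{-K/3}$. So some $\theta$ with $\|\theta\|_0\le2K$ has expected error at least $0.8$. For this $\theta$, put
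$$f^{(\lambda)}(u,v)=d^{-1/2}\sum_j\big(|\lambda u_j+(Wv)_j|-|\lambda u_j|\big).$$
This is a ReLU network with $4d$ hidden units and at most $4K+8d\le5K$ non-zero weights.

By dominated convergence, $f^{(\lambda)}\to f_W$ in $L^2$ as $\lambda\to\infty$. The laws of the $n$ noisy examples therefore converge in total variation. Since the loss is bounded and $\|f_W\|\le\sqrt2$, any sufficiently large $\lambda$ works. ∎

## C Proof of Theorem 5.6

A deep $G$ need not satisfy A2 everywhere. We replace it by a function that does, and that agrees with it on all the data with high probability.

We use the extension theorem of Le Gruyer (2009). Suppose that affine functions $(Q_r)_{r\in E}$, indexed by a set $E\subset\mathbb R^d$, satisfy
$$Q_r(s)-Q_{r'}(s)\le m\big(\|s-r\|^2+\|s-r'\|^2\big)\qquad(r,r'\in E,\ s\in\mathbb R^d).$$
Then some function on $\mathbb R^d$ with $2m$-Lipschitz gradient has first-order Taylor polynomial $Q_r$ at each $r\in E$.

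**Good points.** Let $r_0=r$ and $r_\ell=A_\ell\varphi(r_{\ell-1})$. Write $\bar A_\ell$ for the linear part of $A_\ell$. Define the backpropagated vectors by
$$\beta_D=\alpha,\qquad\beta_{\ell-1}=\bar A_\ell^\top\big(\varphi'(r_\ell)\odot\beta_\ell\big).$$
For fixed $r$, each $\beta_\ell$ is the image of $\alpha$ under a fixed matrix of norm at most $C$.

Call $r$ *good* if $\max_\ell\|\beta_\ell\|_\infty\le C_2\sqrt{\log d}$. For large $C_2$, Hoeffding's inequality shows that each fixed $r$ is good except with probability $d^{-50}$ over $\alpha$.

**Extension.** Let $r$ be good. Let $s$ be arbitrary, with forward pass $(s_\ell)$. Taylor's theorem at layer $\ell$ gives
$$\big|\langle\beta_\ell,\varphi(s_\ell)-\varphi(r_\ell)\rangle-\langle\varphi'(r_\ell)\odot\beta_\ell,\,s_\ell-r_\ell\rangle\big|\le\tfrac L2\|\beta_\ell\|_\infty\|s_\ell-r_\ell\|^2 .$$
For $\ell\ge1$, the second inner product equals $\langle\beta_{\ell-1},\varphi(s_{\ell-1})-\varphi(r_{\ell-1})\rangle$. Let $Q_r$ be the first-order Taylor polynomial of $G$ at $r$. Telescoping over the layers gives
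$$|G(s)-Q_r(s)|\le C\sqrt{\log d/d}\ \|s-r\|^2.$$
The extension theorem now gives a function $\tilde G$ that agrees with $G$ to first order at all good points and has $C\sqrt{\log d/d}$-Lipschitz gradient.

If $0$ is good, then $\|\nabla\tilde G(0)\|\le C$. In that case $\tilde G/\sqrt{\log d}$ satisfies A2 and A3 with constants depending only on $L$ and $D$. Dividing the labels by $\sqrt{\log d}$, we obtain (8) for the teacher built from $\tilde G$, with $\eta'$ in place of $\eta$.

**Returning to $G$.** If $n>d^{10}$, then $\eta'\ge1$ and an independent $\theta'$ suffices. Otherwise, except with probability $2d^{-40}$, the point $0$ and all $n$ points $Wh(x_t)$ are good. On that event the two teachers give identical labels.

On average over $\alpha$, each $T_a$ therefore changes by $O(d^{-40})$, so (8) also holds for $G$. The coupling of Appendix A.5, applied for each $\alpha$, gives Theorem 5.4 and Corollary 5.5(a,b).

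For (c), suppose $0$ is good. Then $|G(r)-\tilde G(r)|\le C(\|r\|+\|r\|^2)$, and the difference vanishes at good points. Cauchy–Schwarz bounds the mean squared difference of the two teachers by $d^{-10}$. This applies to both $W$ and $W'$, since each has the law of a random ticket given $\alpha$. The event that $0$ is not good contributes at most $d^{-10}$, because $G$ is $C$-Lipschitz.

Hence (9) holds for $G$ on average over $\alpha$, with its right side multiplied by $C\log d$. The rest of the proof of (c) is unchanged. ∎

## D Proof of Theorem 6.1

The features $\phi_a$ are orthonormal, and $\|w^*\|^2\le2$. Conditioning on $u$ and using Gaussian fourth moments gives
$$\mathbb E[\langle e,\phi\rangle^2\phi_a^2]\le3\|e\|^2\qquad\text{for every } e\in\mathbb R^p.$$
Put $\nu=11\sigma^2$.

**SGD on a fixed mask.** Let $A$ be the live set, and take a step size $\gamma\le1/(\nu|A|)$. Starting from $w_0=0$, add $\gamma(y-\langle w_t,\phi\rangle)\phi_A$ to $w_t$. Then round each entry randomly and without bias to a neighboring multiple of $\gamma$. This gives
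$$w_{t+1}=(1-\gamma)w_t+\gamma w_A^*+\gamma\zeta_t,$$
where the $\zeta_t$ are martingale differences. Each live entry of $\zeta_t$ has conditional variance at most $3\|w_t-w^*\|^2+\sigma^2+\frac14$.

As long as $\mathbb E\|w_{t'}-w^*\|^2\le3$ for all $t'<t$, it follows that
$$\mathbb Ew_t=\big(1-(1-\gamma)^t\big)w_A^*,\qquad\operatorname{Var}(w_{t,a})\le\nu\min(\gamma,\gamma^2t).\tag{10}$$
Then $\mathbb E\|w_t-w^*\|^2\le2+|A|\nu\gamma\le3$. By induction, (10) holds for all $t$.

**One pruning round.** Suppose round $\ell$ has $p_\ell>8K$ live weights. Take $\gamma=\min\{1/(\nu p_\ell),1/n_\ell\}$, and put $\vartheta=\gamma n_\ell/(4\sqrt K)$.

By (10), a live weight of the ticket ends the round with mean at least $2\vartheta$ in absolute value. Every other live weight has mean zero. By Chebyshev's inequality, each weight deviates from its mean by $\vartheta$ or more with probability at most
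$$\pi_\ell=16\nu K/n_\ell.$$

By Markov's inequality, except with probability $4\pi_\ell$, at most $p_\ell/4$ weights outside the ticket have magnitude at least $\vartheta$. In that case at most $p_\ell/4+2K\le p_\ell/2$ weights reach this magnitude, and all of them survive. So each weight of the ticket is lost in round $\ell$ with probability at most $5\pi_\ell$.

For large $C_1$ we have $\sum_\ell5\pi_\ell\le\varepsilon/8$. The final live set $A$ therefore satisfies $\mathbb E\|w^*-w_A^*\|^2\le\varepsilon/4$.

**Training the ticket.** Now $|A|\le8K$. Take $\gamma=\varepsilon/(32\nu K)$ and run $\lceil\gamma^{-1}\log(8/\varepsilon)\rceil$ steps from zero. By (10), the total variance and the squared bias on $A$ are each at most $\varepsilon/4$. The expected error is thus at most $3\varepsilon/4$.

**Cost and precision.** Since $p_\ell\le4p\,2^{-\ell}$, the pruning rounds use
$$\sum_\ell p_\ell n_\ell=O(\sigma^2Kp/\varepsilon)$$
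weight updates. There are $O(\log d)$ rounds, which gives the stated number of examples. The final stage uses $O(\sigma^2K^2\varepsilon^{-1}\log(8/\varepsilon))$ updates.

For large $d$, there are at most $d^6$ steps in all, and every step size is at least $d^{-6}$. Output the zero network if $\|w_t\|$ ever exceeds $d^{10}$. By Markov's inequality and a union bound, this has probability $O(d^{-14})$, so it adds at most $\varepsilon/4$ to the error. Each live weight and its index then occupy $O(\log d)$ bits.

The procedure is online with $b=1$, and its state sizes are fixed in advance, so it is admissible. ∎
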